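\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,natbib}
\usepackage[framemethod=default]{mdframed}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Two-level Neural Networks Trained with Weight Decay\\ Learn Nearly Instance-Optimal Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
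\citet{fang2019} argued that a wide two-level network learns the feature distribution that minimizes the variance of a Monte Carlo estimate. This leaves open how the learned features compare with the best features that exist. We answer the question for bias-free ReLU networks with a linear skip connection and Gaussian inputs. Take any stationary point of training with loss $\phi$ and weight decay $\lambda$, let $R$ be its variation norm, and put $s=\E[\phi'^2]/\lambda^2$. If some network of width $m$, with arbitrary weights, approximates it to error $\ep$, then an expected $O(sm\log^{5/2}(3+R/\ep))$ features drawn from the learned population do so too, once near duplicates are rejected and a linear refit is made. The constant is absolute, so the result holds in every dimension and at every width. The product $sm$ is optimal up to an arbitrarily small power. For global minimizers of the square loss we obtain oracle inequalities for the true target in which $s$ does not appear. Our main tool is a converse to Maurey's sampling bound: the minimal width of a trained or positive network is nearly equal to a clustering number of its neurons.
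\end{abstract}

\section{Introduction}

A trained neural network (NN) is valued for the features in its hidden layer as well as for its predictions. One can train a wide model, keep a few of its neurons, and find that they serve far better than the same number of random ones. A theory of feature learning should say how good these features are.

\citet{fang2019} gave this question a mathematical form, which they called \emph{neural feature repopulation}. A wide two-level NN is an integral of neurons against a signed measure $\mu$, and a narrow NN is obtained by sampling neurons from a population $\rho$. They argued that regularized training produces $\rho\propto|\mu|$. This population minimizes the sampling variance, and they called it near optimal for that reason.

However, the variance only compares Monte Carlo estimates of one integral with each other. It gives a width of order $\|\mu\|_1^2/\ep^2$ for error $\ep$, whether or not $\mu$ was trained. It does not exclude that a very small NN, built from entirely different neurons, does as well. So two questions remain:
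\emph{Can features sampled from a trained NN compete with the best features that exist? And what determines how many neurons a given function needs?}

We answer both for ReLU features and Gaussian inputs. Our contributions are the following.
\begin{itemize}
\item We determine the minimal width of an individual function. For every positive measure $\mu$, it equals an explicit clustering number of $\mu$, up to a logarithmic factor that does not involve the dimension. For a signed measure there is one more factor, which measures the complexity of its signs (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item We show that weight decay controls this factor at every stationary point. The learned population therefore competes with every narrow NN that approximates the learned function. This needs neither infinite width nor global convergence, and it holds for training on finite samples (Theorem~\ref{thm:main}). The bound is essentially sharp (Theorem~\ref{thm:sharp}).
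\item For global minimizers we compare with the best narrow NN for the true target. For a positive teacher the competitor is unrestricted. For an arbitrary target, only its neurons of opposite signs need to be separated (Theorem~\ref{thm:target}).
\end{itemize}

\noindent\textbf{Sketch.} Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:cont} and~\ref{sec:disc} define the networks and the repopulation procedure. Section~\ref{sec:analysis} states the main results, and Section~\ref{sec:deep} treats the first layer of a deep NN. Section~\ref{sec:concl} discusses limitations. The proofs are in the Appendix.\\

\noindent\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|f\|^2=\E|f(x)|^2$. For a signed measure $\mu$, $|\mu|$ is its variation and $\|\mu\|_1$ the total mass of $|\mu|$. For a set $\mathcal S$ of functions, $\err(f,\mathcal S)=\inf_{F\in\mathcal S}\|f-F\|$. The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural.

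\section{Related Works}\label{sec:related}

\subsection{Worst-Case View}
Maurey's sampling argument gives error $O(m^{-1/2})$ with $m$ neurons \citep{pisier1981,barron1993}, and \citet{makovoz1996} improved it by grouping nearby neurons. For ReLU neurons with an $n$-dimensional parameter, the optimal rate over the variation ball is $m^{-1/2-3/(2n)}$ \citep{bach2017a,siegelxu2024,siegel2023}. Fixed or suitably sampled features attain this rate, up to logarithms in the random case, on the smaller kernel ball \citep{bach2017b,liu2025,he2026}. Pruning by coresets or by clustering also comes with upper bounds \citep{mussay2020,misiakos2022}.

These results do not compare with the smallest NN for the function at hand. Such a comparison needs a lower bound for each individual function. One is classical for the Euclidean norm \citep{blm1989}. \citet{maoxu2025} prove one for smooth functions on a sphere of fixed dimension, in terms of the separation of the approximating neurons, and they note that the problem for the full nonlinear class is open. Theorem~\ref{thm:lower} puts no condition on the approximating NN, allows singular measures, and is uniform in the dimension.

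\subsection{Sparse Recovery View}
Total variation regularization recovers a sparse measure when a dual certificate exists \citep{decastro2012,candes2014}. For two-level NNs, test functions of this kind show that the student neurons gather near the neurons of a finite teacher \citep{zhou2021,akiyama2021,zhouge2024}. These works assume that the teacher's neurons are pairwise separated or orthogonal. Theorem~\ref{thm:target}(b) follows the same scheme with a new multiscale certificate. Its target is arbitrary, and neurons of equal sign may be arbitrarily close.

\subsection{Feature Repopulation View}
The framework of \citet{fang2019} builds on the mean-field theory of \citet{mei2018} and \citet{chizat2018}. Closely related principles for choosing a feature distribution appear in \citet{kammonen2020} and \citet{welper2026}. We keep the population $|\mu|/\|\mu\|_1$ and change the benchmark to the best NN of any form.

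Several of our tools come from elsewhere. The sampler is $k$-means++ seeding \citep{arthur2007} with exponent $3/2$, and its first phase is analyzed as in \citet{adk2009}. The refit uses gated linear units \citep{fiat2019}. Lower bounds for quadrature with kernels that are sums of squares are due to \citet{vybiral2020} and \citet{krieg2023}. Covers of the near-zero sets of polynomials were used for learning by \citet{dk2020}. Our new steps are to combine all degrees into one test function that measures a clustering cost, and to remove the signs of $\mu$ by multiplying with a function that training supplies.

\section{Continuous NN}\label{sec:cont}

Let $x\sim N(0,I_d)$ with $d\ge2$. The label $y$ may depend on $x$ in any way. Let $\sigma(t)=\max(t,0)$. Our networks have no biases, and they carry an unpenalized linear term. Since $\sigma(t)=(|t|+t)/2$, a neuron with unit weight vector $\theta$ equals, up to that term,
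\[
h_\theta(x)=\tfrac12|\theta\cdot x| .
\]
Let $\Theta$ be the unit sphere with $\theta$ and $-\theta$ identified, with the metric
\[
\dist(\theta,z)=\sqrt{1-(\theta\cdot z)^2}=|\theta\theta^\top-zz^\top|/\sqrt2 .
\]
We set $\dist(\theta,\emptyset)=1$. A continuous NN and its training objective are
\begin{equation}\label{eq:cont}
f(x)=v\cdot x+f_\mu(x),\qquad f_\mu=\int_\Theta h_\theta\,d\mu(\theta),\qquad
Q(f)=\E\,\phi(f(x),y)+\lambda\|\mu\|_1 ,
\end{equation}
where $\mu$ is a finite signed measure and $\lambda>0$. We assume $\mu\neq0$, since otherwise there is nothing to sample. The \emph{feature population} of $f$ is $\rho=|\mu|/\|\mu\|_1$.

We write $\phi'$ for the derivative of the loss in its first argument, evaluated at $(f(x),y)$. We assume that $\E[\phi'^2]<\infty$ and that derivatives may be taken under the expectation. The loss need not be convex. We call $f$ \emph{stationary} if the derivative of $Q$ vanishes with respect to $v$ and along $(1+t\omega)\mu$, at $t=0$, for every bounded measurable $\omega$.

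\section{Discrete NN}\label{sec:disc}

A discrete NN of width $M$, and its objective with weight decay $\lambda_1,\lambda_2>0$, are
\begin{equation}\label{eq:disc}
f(x)=v\cdot x+\sum_{j=1}^M u_j\sigma(w_j\cdot x),\qquad
\E\,\phi(f(x),y)+\sum_{j=1}^M\Big(\frac{\lambda_1}2|u_j|^2+\frac{\lambda_2}2|w_j|^2\Big).
\end{equation}
The mean-field normalization $1/M$ can be absorbed into the weights. This $f$ has the form \eqref{eq:cont}, with a different linear term and with
\[
\mu=\sum_{j:\,w_j\ne0}u_j|w_j|\,\delta_{\theta_j},\qquad \theta_j=w_j/|w_j| .
\]
Put $\lambda=\sqrt{\lambda_1\lambda_2}$. We call the NN \emph{stationary} if the derivatives of the objective vanish with respect to $v$, each $u_j$, and the length of each $w_j$. Every local minimum and every critical point is stationary.

\begin{lemma}[Signs at a Stationary Point]\label{lem:stat}
For a stationary NN, continuous or discrete, the function $g(\theta)=-\lambda^{-1}\E[\phi'\,h_\theta(x)]$ satisfies $g\,d\mu=d|\mu|$.
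\end{lemma}

Our benchmark is the \emph{minimal width}
\[
W_\ep(f)=\min\big\{m\ge1:\ \err(f,\{\text{NNs of width }m\})\le\ep\big\}.
\]
There is no restriction on the directions, signs or sizes of the competing weights.

For a finite set $X\subset\Theta$ of features, we refit in the linear space
\[
\cT_X=\Big\{v_0\cdot x+\sum_{z\in X}\1\{z\cdot x>0\}\,v_z\cdot x\ :\ v_0,v_z\in\RR^d\Big\}.
\]
This is the linearization, in both layers, of a NN with features $X$. The term $\1\{z\cdot x>0\}\,v\cdot x$ is the $L^2$ limit of $[\sigma((z+tv)\cdot x)-\sigma(z\cdot x)]/t$ as $t\to0$. So every element of $\cT_X$ is a limit of NNs of width $2|X|$.

\begin{lemma}[Replacing a Neuron]\label{lem:gate}
For unit vectors with $\theta\cdot z\ge0$,
\[
\big\|\sigma(\theta\cdot x)-\1\{z\cdot x>0\}\,\theta\cdot x\big\|\le\dist(\theta,z)^{3/2}.
\]
Hence $\err(h_\theta,\cT_X)\le\dist(\theta,X)^{3/2}$ for all $\theta$ and $X$.
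\end{lemma}

The lemma suggests how often to discard a feature that is close to one already chosen.

\begin{mdframed}
\textbf{Thinned Feature Repopulation.} Input: a population $\rho$, a number $N$, a target $F$.
\begin{enumerate}[Step 1.]
\item Set $X_0=\emptyset$.
\item For $t=0,\dots,N-1$, draw $\theta\sim\rho$ and accept it with probability $\dist(\theta,X_t)^{3/2}$. Repeat until a draw is accepted, and set $X_{t+1}=X_t\cup\{\theta\}$. If $\rho$ is carried by $X_t$, set $X_{t+1}=X_t$.
\item Return the least-squares fit of $F$ in $\cT_{X_N}$.
\end{enumerate}
\end{mdframed}

Step 2 uses no data. For a NN of width $M$ one can draw directly from the law of the accepted feature, at a total cost of $O(NMd)$ operations. Define
\[
N_\ep(\mu,F)=\min\{N\ge1:\err(F,\cT_{X_N})\le\ep\},\qquad N_\ep(\mu)=N_\ep(\mu,f_\mu).
\]

The procedure differs from that of \citet{fang2019} in two ways. First, it thins the sample. This cannot be omitted: if $\mu=\delta_{e_1}+\beta\delta_{e_2}$ and $\ep$ is a small multiple of $\beta$, independent sampling needs about $1/\beta$ draws although $W_\ep\le2$. Second, it refits in $\cT_X$ rather than in the top layer alone. This lets one feature absorb the first-order effect of a whole cluster of neurons.

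\section{Analysis for Feature Repopulation}\label{sec:analysis}

Section~\ref{sub:crit} introduces a criterion that bounds the cost of repopulation. Section~\ref{sub:ass} states our assumption on $\mu$, and Section~\ref{sub:conv} shows that under it no NN can do much better than the criterion. Sections~\ref{sub:main} and~\ref{sub:target} apply this to trained networks.

\subsection{Optimal Criterion for Feature Representation}\label{sub:crit}

\begin{definition}
The clustering cost of a finite set $Z\subset\Theta$, and the clustering number of $\mu$, are
\[
q(Z)=\int\dist(\theta,Z)^{3/2}\,d|\mu|(\theta),\qquad
\cK_\ep(\mu)=\inf_{Z\neq\emptyset}\Big\{|Z|+\frac{q(Z)^2}{\ep^2}\Big\}.
\]
\end{definition}

The optimal variance in \citet{fang2019} is $\|\mu\|_1^2=q(\emptyset)^2$. The clustering number first pays for some centers and then charges the variance of what they leave unexplained.

\begin{theorem}[Cost of Repopulation]\label{thm:upper}
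For every $d$, $\mu$ and $\ep>0$,
\[
\tfrac12W_\ep(f_\mu)\le\E N_\ep(\mu)\le C\,\cK_\ep(\mu).
\]
\end{theorem}

\subsection{Assumptions}\label{sub:ass}

The clustering number ignores signs, so it overestimates the width when neurons cancel. To measure cancellation, let $\cH$ be the space of functions
\[
g(\theta)=\E[r(x)h_\theta(x)],\qquad \|g\|_\cH=\min\{\|r\|: r\text{ represents }g\}.
\]
The minimizing $r$ lies in the closed span of the $h_\theta$, so it is even. By Cauchy--Schwarz,
\begin{equation}\label{eq:dual}
\Big|\int g\,d\nu\Big|\le\|g\|_\cH\,\|f_\nu\|\qquad\text{for every finite signed measure }\nu .
\end{equation}

\begin{assumption}[Finite Sign Complexity]\label{ass}
The number $s(\mu)=\inf\{\|g\|_\cH^2:\ g\,d\mu\ge d|\mu|\}$ is finite.
\end{assumption}

Since $\|h_\theta\|=1/2$, we always have $s(\mu)\ge4$. Since $\E h_\theta=(2\pi)^{-1/2}$, we have $\|1\|_\cH^2\le2\pi$. Together with Lemma~\ref{lem:stat}, this gives
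\begin{equation}\label{eq:s}
s(\mu)\le2\pi\ \text{ if }\mu\ge0,\qquad\quad s(\mu)\le\E[\phi'^2]/\lambda^2\ \text{ if the NN is stationary.}
\end{equation}
The proofs use two properties of $\cH$ that are uniform in the dimension.

\begin{lemma}[Tensor Expansions and Products]\label{lem:H}
We have $\E[h_\theta h_z]=\sum_{k\ge0}b_k(\theta\cdot z)^{2k}$, where $c\le(k+1)^{5/2}b_k\le C$. Moreover,
\begin{equation}\label{eq:tensor}
\|g\|_\cH^2=\inf\Big\{\sum_{k\ge0}\frac{|A_k|^2}{b_k}:\ g(\theta)=\sum_{k\ge0}\langle A_k,\theta^{\otimes2k}\rangle\text{ on }\Theta\Big\},
\end{equation}
and $\|g_1g_2\|_\cH\le C\|g_1\|_\cH\|g_2\|_\cH$ for all $g_1,g_2\in\cH$.
\end{lemma}

\subsection{A Converse to the Sampling Bound}\label{sub:conv}

\begin{theorem}[Minimal Width Is a Clustering Number]\label{thm:lower}
Under Assumption~\ref{ass}, let $\ep>0$, $m=W_\ep(f_\mu)$ and $L=\log(3+\|\mu\|_1/\ep)$. Then
\[
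\cK_\ep(\mu)\le C\,s(\mu)\,m\,L\log^{3/2}(4m)\le C\,s(\mu)\,m\,L^{5/2}.
\]
\end{theorem}

For positive measures, Theorems~\ref{thm:upper} and~\ref{thm:lower} combine to
\[
c\,W_\ep(f_\mu)\le\cK_\ep(\mu)\le C L^{5/2}\,W_\ep(f_\mu).
\]
Thus clustering and sampling account for all possible compression of a positive NN, up to a logarithmic factor. Negative weights, large weights and new directions gain nothing more. The two theorems also identify the exponent of the width scaling law.

\begin{corollary}[Scaling Law]\label{cor}
Under Assumption~\ref{ass}, suppose that $\inf_{|Z|\le k}q(Z)=k^{-3/(2D)+o(1)}$ for some $D>0$. Then both $W_\ep(f_\mu)$ and $\E N_\ep(\mu)$ are $\ep^{-2D/(D+3)+o(1)}$ as $\ep\to0$.
\end{corollary}

This follows by minimizing $k+k^{-3/D+o(1)}/\ep^2$. The number $D$ is the quantization dimension of the feature population, of order $3/2$. It may be fractional, and it may be much smaller than $d$.

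\subsection{Near Optimal Feature Representation}\label{sub:main}

\begin{theorem}[Learned Features Compete with Every NN]\label{thm:main}
\
\begin{enumerate}[(a)]
\item Let $f$ be any stationary NN, of finite or infinite width, with measure $\mu$. For every $\ep>0$,
\[
\E N_\ep(\mu)\le C\,\frac{\E[\phi'^2]}{\lambda^2}\,\log^{5/2}\Big(3+\frac{\|\mu\|_1}{\ep}\Big)\,W_\ep(f).
\]
\item Let $y\in\{\pm1\}$. Let $\phi(\cdot,y)$ be convex and nonnegative, with $\phi(0,y)\le1$ and with a derivative that is $1$-Lipschitz and bounded by $1$. Let $\lambda\le1$ and $\kappa\in(0,1)$. Replace the expectation in \eqref{eq:disc} by the average over
\[
n\ge C\lambda^{-8}\big(d\log(d/\lambda)+\log(1/\kappa)\big)
\]
independent examples. With probability at least $1-\kappa$, every stationary NN of every width satisfies, for every $\ep>0$,
\[
\E N_\ep(\mu)\le C\lambda^{-2}\log^{5/2}\Big(3+\frac1{\lambda\ep}\Big)\,W_\ep(f).
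\]
Errors are still measured under the Gaussian law, and $\E N_\ep$ averages over the sampler.
\end{enumerate}
\end{theorem}

We make three remarks.
\begin{itemize}
\item As in \citet{fang2019}, the function to be represented is the learned one. For a Lipschitz loss and fixed weight decay, the overhead over the best NN is logarithmic, whatever the labels and the dimension. Part (b) covers the logistic loss.
\item The sampler does not use $\ep$. One random sequence of features serves all accuracies.
\item Part (a) also holds for $x\sim N(0,\Sigma)$ with $0\prec\Sigma\preceq I$, with no dependence on the condition number. Define $\mu$ from the whitened weights $\Sigma^{1/2}w_j$. This is the feature normalization that \citet{fang2019} relate to batch normalization. The proof of Lemma~\ref{lem:stat} then gives $g(\theta_j)\sgn u_j=|w_j|/|\Sigma^{1/2}w_j|\ge1$, so \eqref{eq:s} remains true.
\end{itemize}

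The factor $\E[\phi'^2]/\lambda^2$ is needed for any rule that selects among the learned features.

\begin{theorem}[Sharpness]\label{thm:sharp}
For each $\gamma\in(0,1)$ there is $C_\gamma$ with the following property. Let $m,s\ge C_\gamma$ and $\lambda_1,\lambda_2>0$. There are a dimension $d$, a regression problem with the square loss, a discrete NN $f$ at which the full gradient of \eqref{eq:disc} vanishes, and $\ep\ge\|\mu\|_1/(sm)$, such that
\[
\E[\phi'^2]/\lambda^2\le s,\qquad W_\ep(f)\le m,
\]
and every $X\subset\operatorname{supp}\mu$ with $\err(f,\cT_X)\le\ep$ has $|X|\ge(sm)^{1-\gamma}$.
\end{theorem}

\subsection{Near Optimal Features for the Target}\label{sub:target}

Now let $y=f^*(x)$ and $\phi(t,y)=\frac12(t-y)^2$. The objective $Q$ of the continuous NN is convex. At its minimizers we can compare with the best narrow NN for $f^*$ itself.

\begin{theorem}[Oracle Inequalities]\label{thm:target}
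\
\begin{enumerate}[(a)]
\item Let $f^*$ be a continuous NN with measure $\mu^*\ge0$. Let $\lambda\le\ep/6$, and let $\mu$ be the measure of a minimizer of $Q$. Then
\[
\E N_\ep(\mu,f^*)\le C\log^{5/2}(3+\|\mu^*\|_1/\ep)\;W_\ep(f^*).
\]
\item Let $f^*\in L^2$ be arbitrary. Let $\tilde f$ be a NN of width $m$, with measure $\nu$, such that $\|f^*-\tilde f\|\le\ep$. Suppose that atoms of $\nu$ of opposite signs are at distance at least $\Delta\in(0,1]$. For a sufficiently large absolute constant $C_1$ and any $\eta\in(0,1]$, put
\[
\Gamma=C_1\,m\,\Delta^{-3}\log^{5/2}\big(m(3+\|\nu\|_1/\ep)\big),\qquad\lambda=\eta\ep/\sqrt\Gamma .
\]
Let $\mu$ be the measure of any NN $f$ with $Q(f)\le Q(\tilde f)$, for example a minimizer. Then
\[
\E N_{(1+5\eta)\ep}(\mu,f^*)\le C\,\Gamma/\eta^4 .
\]
\end{enumerate}
\end{theorem}

In part (b), a competitor with positive weights has $\Delta=1$. So for every target, suitably tuned weight decay and repopulation match the error of any positive NN to within a factor $1+5\eta$, with polylogarithmic overhead in width for fixed $\eta$.

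\section{Feature Repopulation in Deep NN}\label{sec:deep}

Let the NN \eqref{eq:disc} have outputs in $\RR^p$, so that $u_j\in\RR^p$, the linear term is a matrix $V$, and $\phi'$ is a gradient. Since $\phi$ need not be convex, it may contain the trained upper layers of a deep NN. Then $f$ is the input to the second hidden layer.

At a stationary point, neurons with the same direction $z$ share one unit output vector $\bar u(z)=u_j/|u_j|$; see Appendix~\ref{app:deep}. We refit in the space of functions
\begin{equation}\label{eq:vec}
Vx+\sum_{z\in X}\Big(a_z\,\sigma(z\cdot x)+\bar u(z)\,\1\{z\cdot x>0\}\,v_z\cdot x\Big),\qquad a_z\in\RR^p,\ v_z\in\RR^d .
\end{equation}
These are again limits of NNs of width $2|X|$. Define $N_\ep$ with this space, and $W_\ep$ with vector-valued competitors.

\begin{theorem}[First Layer of a Deep NN]\label{thm:deep}
At every stationary point, with $s=\E|\phi'|^2/\lambda^2$, and for all $d$, $p$ and $\ep>0$,
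\[
\E N_\ep(\mu)\le C\,s^{3/2}\log^{5/2}(3+\|\mu\|_1/\ep)\;W_\ep(f).
\]
\end{theorem}

\section{Conclusions}\label{sec:concl}

The width that a trained function needs is governed by how its neurons cluster. Weight decay limits cancellation between neurons, and thinned sampling from the learned population then comes close to the minimal width, in every dimension and at every accuracy.

The results have limits. They concern Gaussian inputs and bias-free neurons with a linear term. With biases on a bounded domain, smooth targets admit much faster rates \citep{siegelxu2022}, so Theorem~\ref{thm:lower} should not be expected there. Writing the refitted function as a ReLU NN may take large weights, and we do not bound the training time. We have not determined the best power of the logarithm or the best dependence on $\Delta$. Finally, Theorem~\ref{thm:sharp} concerns critical points. We do not know whether $sm$ can be replaced by $s+m$ at global minimizers.

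\appendix

\section{Proofs in Section~\ref{sec:analysis}}

Even functions are orthogonal to linear ones. So NNs $f,\tilde f$ with measures $\mu,\nu$ satisfy $\|f_\mu-f_\nu\|\le\|f-\tilde f\|$. We use this without comment.

\subsection{Proof of Theorem~\ref{thm:upper}: Cost of Repopulation}\label{app:upper}
\begin{proof}
Elements of $\cT_X$ are limits of NNs of width $2|X|$, so $W_\ep\le2N_\ep$ always. For the upper bound, fix a finite nonempty $Z$ and put $B=26q(Z)$. If $q(X_t)=0$, then $f_\mu\in\cT_{X_t}$. Otherwise the next accepted feature has law $\dist(\theta,X_t)^{3/2}d|\mu|(\theta)/q(X_t)$. The cost $q(X_t)$ is nonincreasing in $t$. We prove two claims.
\begin{enumerate}[Step 1.]
\item The first time $\tau$ at which $q(X_\tau)\le B$ satisfies $\E\tau\le16|Z|$.
\item After $\tau$, the expected time to reach error $\ep$ is at most $2\lceil2B^2/\ep^2\rceil$.
\end{enumerate}
Adding the two bounds and taking the infimum over $Z$ proves the theorem.

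\medskip\noindent\emph{Proof of Step 1.} Partition $\Theta$ into cells $A_z$ according to the nearest $z\in Z$, and ignore cells of mass zero. For the current set $X$, write
\[
m_z=|\mu|(A_z),\qquad c_z=\int_{A_z}\dist(\theta,z)^{3/2}d|\mu|,\qquad D_z=\dist(z,X)^{3/2},
\]
and let $q_z$ be the contribution of $A_z$ to $q(X)$. Since $(a+b)^{3/2}\le\sqrt2(a^{3/2}+b^{3/2})$, we have $q_z\le\sqrt2(c_z+m_zD_z)$. Call the cell \emph{settled} if $m_zD_z\le8c_z$. A settled cell stays settled and has $q_z\le13c_z$. So if $q(X)>B$, the unsettled cells carry at least half of $q(X)$.

An unsettled cell has $q_z\le1.6\,m_zD_z$. Its core $\{\theta\in A_z: m_z\dist(\theta,z)^{3/2}\le2c_z\}$ has mass at least $m_z/2$, by Markov's inequality. On the core,
\[
\dist(\theta,X)^{3/2}\ge D_z/\sqrt2-2c_z/m_z\ge0.45\,D_z .
\]
Hence the core carries at least $q_z/8$. A feature accepted in the core settles the cell. So each step before $\tau$ settles a new cell with conditional probability at least $1/16$. This can happen at most $|Z|$ times, which gives $\E\tau\le16|Z|$.

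\medskip\noindent\emph{Proof of Step 2.} We may assume $B>0$. Let $t\ge\tau$, let $P_t$ be the orthogonal projection onto $\cT_{X_t}^\perp$, and put $E_t=\|P_tf_\mu\|^2$. Lemma~\ref{lem:gate} gives $E_t\le B^2$. If $q(X_t)>0$, let $\theta$ be the next accepted feature and set
\[
Y=q(X_t)\,\frac{d\mu}{d|\mu|}(\theta)\,\frac{P_th_\theta}{\dist(\theta,X_t)^{3/2}} .
\]
Since $P_th_z=0$ for $z\in X_t$, we have $\E[Y\mid X_t]=P_tf_\mu$. Also $\|Y\|\le B$ by Lemma~\ref{lem:gate}, and $Y\in\cT_{X_{t+1}}$. With $\gamma=E_t/B^2$,
\[
\E[E_{t+1}\mid X_t]\le\E\big[\|P_tf_\mu-\gamma Y\|^2\mid X_t\big]\le E_t-E_t^2/B^2 .
\]
The resulting bound is trivial if $q(X_t)=0$. By Jensen's inequality, $a_j=\E[E_{t+j}\mid X_t]$ obeys $a_{j+1}\le a_j-a_j^2/B^2$. Thus $1/a_{j+1}\ge1/a_j+1/B^2$, and $a_j\le B^2/(j+1)$. Each block of $\lceil2B^2/\ep^2\rceil$ steps therefore ends with error at most $\ep$ with conditional probability at least $1/2$. The expected number of blocks is at most two.
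\end{proof}

\subsection{Proof of Lemma~\ref{lem:H}: Tensor Expansions and Products}
\begin{proof}
By \eqref{eq:arccos}, $\E[h_\theta h_z]$ is an even function of $t=\theta\cdot z$, with value $1/(2\pi)$ at zero and second derivative $(2\pi)^{-1}(1-t^2)^{-1/2}$. Hence
\[
b_0=\frac1{2\pi},\qquad b_k=\frac{1}{2\pi\cdot2k(2k-1)}\binom{2k-2}{k-1}4^{1-k}\quad(k\ge1).
\]
Stirling's formula gives the bounds on $b_k$. The maps $\theta\mapsto h_\theta$ and $\theta\mapsto(\sqrt{b_k}\,\theta^{\otimes2k})_{k\ge0}$ have the same inner products. Their closed spans are therefore isometric, which gives \eqref{eq:tensor}.

Let $g_1,g_2$ have expansions $(A_i)$ and $(B_j)$. These converge absolutely, so $g_1g_2$ has the expansion $G_k=\sum_{i+j=k}A_i\otimes B_j$. By Cauchy--Schwarz,
\[
|G_k|^2\le\Big(\sum_{i+j=k}b_ib_j\Big)\sum_{i+j=k}\frac{|A_i|^2}{b_i}\frac{|B_j|^2}{b_j}.
\]
One of $i,j$ is at least $k/2$, and $(b_i)$ is summable, so $\sum_{i+j=k}b_ib_j\le Cb_k$. Divide by $b_k$ and sum over $k$.
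\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: Minimal Width Is a Clustering Number}
\begin{proof}
Choose a nonempty set $X$ with $|X|\le m$, and a measure $\nu$ on $X$ with $\|f_\mu-f_\nu\|\le2\ep$. Choose $g$ with $g\,d\mu\ge d|\mu|$ and $\|g\|_\cH^2\le2s(\mu)$. Let $K=2^J$, where $J\ge1$ is the least integer with $K^{-3/4}\|\mu\|_1\le\ep$. Then $J\le CL$.

For $k\ge1$, let $\Pi_k$ be the orthogonal projection of $(\RR^d)^{\otimes k}$ onto the span of $\{z^{\otimes k}:z\in X\}$. Define
\[
H_k(\theta)=1-|\Pi_k\theta^{\otimes k}|^2=1-\langle\Pi_k,\theta^{\otimes2k}\rangle,\qquad
H=\sum_{k=1}^{2K}k^{-7/4}H_k .
\]
The number $H_k(\theta)$ is the squared distance from $\theta^{\otimes k}$ to that span. So it is nonnegative and vanishes on $X$. It is also nondecreasing in $k$. Indeed, contracting one index with $\theta$ does not increase the norm, and it maps $\theta^{\otimes(k+1)}-\sum_za_zz^{\otimes(k+1)}$ to $\theta^{\otimes k}-\sum_za_z(z\cdot\theta)z^{\otimes k}$.

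Put $\ell=\log(4m)$ and $r_k=\sqrt{2\ell/k}$. We prove three claims.
\begin{enumerate}[Step 1.]
\item $\int H\,d|\mu|\le C\ep\sqrt{s(\mu)mL}$.
\item The set $S_k=\{H_k\le1/2\}$ is covered by at most $4m$ closed balls of radius $r_k$.
\item There is a nonempty $Z$ with $|Z|\le4m(J+1)$ such that, for all $\theta$,
\[
\dist(\theta,Z)^{3/2}\le C\ell^{3/4}\big(H(\theta)+K^{-3/4}\big).
\]
\end{enumerate}
Integrating Step 3 and using Step 1 gives $q(Z)^2/\ep^2\le Cs(\mu)mL\ell^{3/2}$. Since $s(\mu)\ge4$, the same bound holds for $|Z|$. This proves the first inequality. Maurey's bound (Appendix~\ref{app:back}) gives $m\le\lceil\|\mu\|_1^2/\ep^2\rceil$, so $\ell\le CL$, and the second inequality follows.

\medskip\noindent\emph{Proof of Step 1.} A projection of rank at most $m$ has $|\Pi_k|^2\le m$. By \eqref{eq:tensor},
\[
\|H\|_\cH^2\le\frac1{b_0}\Big(\sum_{k\ge1}k^{-7/4}\Big)^2+m\sum_{k=1}^{2K}\frac{k^{-7/2}}{b_k}
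\le Cm\sum_{k=1}^{2K}\frac1k\le CmL .
\]
Since $H\ge0$ and $H$ vanishes on $X$, \eqref{eq:dual} and Lemma~\ref{lem:H} give
\begin{equation}\label{eq:key}
\int H\,d|\mu|\le\int gH\,d\mu=\int gH\,d(\mu-\nu)\le C\|g\|_\cH\|H\|_\cH\|f_\mu-f_\nu\| .
\end{equation}
This proves the claim.

\medskip\noindent\emph{Proof of Step 2.} Suppose that $S_k$ contains points $\theta_1,\dots,\theta_{4m+1}$ at mutual distances greater than $r_k$. For $i\ne j$,
\[
|\theta_i\cdot\theta_j|^k\le\exp(-kr_k^2/2)=1/(4m).
\]
So the Gram matrix of the unit vectors $\theta_i^{\otimes k}$ has operator norm at most $2$. The same holds for $G=\sum_i\theta_i^{\otimes k}(\theta_i^{\otimes k})^\top$. Therefore
\[
\frac{4m+1}2\le\sum_i|\Pi_k\theta_i^{\otimes k}|^2=\operatorname{tr}(\Pi_kG)\le2m,
\]
a contradiction. A maximal subset of $S_k$ with mutual distances greater than $r_k$ provides the centers.

\medskip\noindent\emph{Proof of Step 3.} Let $Z$ be the union of these centers for $k=1,2,4,\dots,K$. It is nonempty because $X\subset S_k$. Fix $\theta$ and put $D=\dist(\theta,Z)$. If $D\le r_K$, the claim is immediate. Otherwise let $k\le K$ be the least power of two with $r_k<D$. Since $r_1>1\ge D$, we have $k\ge2$ and $D\le r_{k/2}=2\sqrt{\ell/k}$. By Step 2, $\theta\notin S_k$. By monotonicity, $H_j(\theta)>1/2$ for all $j\ge k$. Hence
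\[
H(\theta)\ge\frac12\sum_{j=k}^{2k}j^{-7/4}\ge ck^{-3/4}\ge c\,\ell^{-3/4}D^{3/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Learned Features Compete with Every NN}
\begin{proof}
Part (a) follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} and from \eqref{eq:s}, since $W_\ep(f)=W_\ep(f_\mu)$.

For part (b) it suffices to prove $\|\mu\|_1\le1/\lambda$ and $s(\mu)\le4/\lambda^2$. Let $P$ and $\hat P$ be the true and empirical laws, and let $\hat\E$ be the empirical average. The proof of Lemma~\ref{lem:stat} applies to $\hat P$. It gives $\hat\E[\phi'x]=0$ and, for each nonzero neuron,
\begin{equation}\label{eq:emp}
\hat\E\big[\phi'\,|\theta_j\cdot x|\big]=-2\lambda\sgn u_j .
\end{equation}
Integrating against $\mu$ and using convexity, we get
\[
\lambda\|\mu\|_1=-\hat\E[\phi'f]\le\hat\E[\phi(0,y)-\phi(f(x),y)]\le1 .
\]
We claim that with probability at least $1-\kappa$,
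\begin{equation}\label{eq:unif}
\big|(\E-\hat\E)\big[\phi'(f(x),y)\,|\theta\cdot x|\big]\big|\le\lambda
\end{equation}
for all $\theta$ and all NNs with $\|\mu\|_1\le1/\lambda$. Given the claim, set $g(\theta)=-2\lambda^{-1}\E[\phi'h_\theta]$. Then $\|g\|_\cH\le2/\lambda$, and \eqref{eq:emp} gives $g(\theta_j)\sgn u_j\ge1$, as required.

To prove the claim we use the facts in Appendix~\ref{app:back}. With probability at least $1-\kappa/2$, we have $\int(\theta\cdot x)^2d(P+\hat P)\le3$ for all unit $\theta$. On this event, make two replacements.
\begin{itemize}
\item Maurey's bound in $L^2(P+\hat P)$ gives a NN $f_k$ of width $k=\lceil21\lambda^{-4}\rceil$ within $\sqrt3/(2\lambda\sqrt k)$ of $f$. Replacing $f$ by $f_k$ changes the left side of \eqref{eq:unif} by at most $3/(2\lambda\sqrt k)\le\lambda/3$.
\item Let $T=3/\lambda$. Since $(|t|-T)_+\le t^2/(4T)$, replacing $|\theta\cdot x|$ by $\min(|\theta\cdot x|,T)$ changes it by at most $\lambda/4$.
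\end{itemize}
The resulting integrand is
\[
\int_{-1}^1\int_0^T\1\{\phi'(f_k(x),y)>a,\ |\theta\cdot x|>b\}\,db\,da-\int_0^T\1\{|\theta\cdot x|>b\}\,db .
\]
The functions $\phi'(\cdot,\pm1)$ are monotone. So each set here is a Boolean combination of boundedly many half-spaces, level sets of NNs of width $k$, and the set $\{y=1\}$. These sets form a class of VC dimension $O(kd\log(kd))$. With probability at least $1-\kappa/2$, the deviation of the integrand is therefore at most
\[
CT\sqrt{\big(kd\log(kd)+\log(2/\kappa)\big)/n},
\]
uniformly. By the assumption on $n$, this is at most $\lambda/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}: Sharpness}
\begin{proof}
Fix an integer $k\ge2$ with $(4k-2)/(4k+4)>1-\gamma$. Constants $c_k,C_k$ depend only on $k$. Let $\beta,\eta\in(0,1/2)$ be small. The integer $n$ is chosen last and is sufficiently large.

For $\xi\in[0,1/2]$, a \emph{shell} $S_\xi$ is the uniform probability measure on $n$ points $\sqrt\xi\,e_0+\sqrt{1-\xi}\,e_i$. Each shell uses its own block of $n$ coordinates $i\ne0$, and $d$ is large enough to hold all the blocks. Distinct atoms of shells with parameters $\xi,\xi'$ have inner product $\sqrt{\xi\xi'}$. So by Lemma~\ref{lem:H}, every $\nu=\sum_ja_jS_{\xi_j}$ satisfies
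\begin{equation}\label{eq:shell}
\|f_\nu\|^2\le\sum_{i\ge0}b_i\Big(\sum_ja_j\xi_j^i\Big)^2+\frac1{4n}\sum_ja_j^2 .
\end{equation}

\noindent\emph{Step 1: the critical point.} Let $G(t)=-T_{2k+2}(t/\beta)$, where $T_{2k+2}$ is the Chebyshev polynomial. At $t_j=\beta\cos(j\pi/(2k+2))$, for $j=1,\dots,k+1$, we have $G(t_j)=(-1)^{j-1}$ and $G'(t_j)=0$. Put
\[
\xi_j=t_j^2,\qquad a_j=\frac{\alpha}{\prod_{i\ne j}(\xi_j-\xi_i)},\qquad\mu=\sum_{j=1}^{k+1}a_jS_{\xi_j},
\]
where $\alpha>0$ is chosen so that $\|\mu\|_1=1$. Then $\alpha=c_k\beta^{2k}$ and $\sgn a_j=G(t_j)$. By the mean value theorem for divided differences, every polynomial $P$ satisfies
\begin{equation}\label{eq:dd}
\sum_ja_jP(\xi_j)=\alpha\,P^{(k)}(\xi)/k!\qquad\text{for some }\xi\in[0,\beta^2].
\end{equation}

Let $g(\theta)=G(\theta\cdot e_0)$. By \eqref{eq:tensor}, $\|g\|_\cH^2\le C_k\beta^{-4k-4}$. Let $r$ be its even representer of minimal norm, and take the labels $y=f_\mu(x)+\lambda r(x)$. Realize $f=f_\mu$ as a discrete NN with $\lambda_1u_j^2=\lambda_2|w_j|^2$. Then $\phi'=-\lambda r$, so
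\[
\E[\phi'^2]/\lambda^2\le C_k\beta^{-4k-4},\qquad\E[\phi'x]=0,\qquad\E[\phi'\sigma(w\cdot x)]=-\lambda|w|\,g(w/|w|).
\]
At each neuron, $g$ equals $\sgn u_j$ and has zero gradient. So the gradient of the risk is $-\lambda|w_j|\sgn u_j=-\lambda_1u_j$ in $u_j$, and $-\lambda|u_j|\theta_j=-\lambda_2w_j$ in $w_j$. Hence the full gradient of \eqref{eq:disc} vanishes.

\medskip\noindent\emph{Step 2: a narrow competitor.} Put $\ep=\eta\alpha$ and let $K\ge k$. For $\deg P\le K$, Markov's inequality for derivatives and \eqref{eq:dd} give
\[
\Big|\sum_ja_jP(\xi_j)\Big|\le A\max_{[0,1/2]}|P|,\qquad A=\alpha(4K^2)^k .
\]
So there is a finitely supported measure $\sum_ja'_j\delta_{\xi'_j}$ on $[0,1/2]$, with $\sum_j|a_j'|\le A$, whose moments up to order $K$ equal those of $\sum_ja_j\delta_{\xi_j}$. For $i>K$, its $i$-th moment is at most $A2^{-i}$ in absolute value. By \eqref{eq:dd}, $|\sum_ja_j\xi_j^i|\le\alpha\binom ik4^{k-i}\le C_k\alpha2^{-i}$. For $\nu=\sum_ja'_jS_{\xi'_j}$, \eqref{eq:shell} now gives
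\[
\|f_\mu-f_\nu\|\le C_k\alpha K^{2k}2^{-K}+(1+A)/\sqrt n\le\ep/2,
\]
if $K=\lceil C_k\log(1/\eta)\rceil$ and $n$ is large. Maurey's bound, applied to $\nu$, yields
\[
W_\ep(f)\le\lceil A^2/\ep^2\rceil\le C_k\eta^{-2}\log^{4k}(1/\eta).
\]

\noindent\emph{Step 3: no small set of learned features suffices.} Let $X\subset\operatorname{supp}\mu$ and $N=|X|$. In this step $\theta_0,\theta_i$ denote coordinates. For $z=te_0+\sqrt{1-t^2}\,e_i\in X$, define the homogeneous polynomial
\[
P_z(\theta)=(t\zeta)^{2k-1}\big(2k\theta_0-(2k-1)t\zeta\big),\qquad\zeta=\theta_i/\sqrt{1-t^2}.
\]
At $z$ it has the same value and gradient as $\theta_0^{2k}$. At every other atom of $\mu$ it vanishes together with its gradient, since $\theta_i=0$ there and $2k-1\ge2$. So $\psi=\theta_0^{2k}-\sum_{z\in X}P_z$ vanishes to first order on $X$. Distinct monomials have orthogonal symmetric tensors, so \eqref{eq:tensor} gives
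\[
\|\psi\|_\cH^2\le C_k(1+N\beta^{4k-2}).
\]

Let $r_\psi$ be the even representer of $\psi$ of minimal norm. Differentiating $\E[r_\psi\sigma(w\cdot x)]=|w|\psi(w/|w|)$ at $w=z\in X$ gives $\E[r_\psi\1\{z\cdot x>0\}x]=0$. Thus $r_\psi\perp\cT_X$. By \eqref{eq:dd},
\[
\E[r_\psi f]=\int\psi\,d\mu\ge\alpha-N/n .
\]
So either $N\ge n\alpha/2$, or $\err(f,\cT_X)\ge\alpha/(2\|\psi\|_\cH)$. For small $\eta$ and large $n$, in both cases
\[
\err(f,\cT_X)\le\eta\alpha\quad\Longrightarrow\quad N\ge c_k\eta^{-2}\beta^{2-4k}.
\]

Finally choose $\beta$ and $\eta$ so that the bounds of Steps 1 and 2 equal $s$ and $m$. When $s$ and $m$ are large in terms of $\gamma$, we get $c_k\eta^{-2}\beta^{2-4k}\ge(sm)^{1-\gamma}$ and $\|\mu\|_1/\ep=C_k\eta^{-1}\beta^{-2k}\le sm$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:target}: Oracle Inequalities}
\begin{proof}[Proof of (a)]
Let $f$ be the minimizer and $E=\|f-f^*\|$. For $t\in(0,1)$,
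\[
Q(f)\le Q((1-t)f+tf^*)\le\tfrac12(1-t)^2E^2+\lambda\big((1-t)\|\mu\|_1+t\|\mu^*\|_1\big).
\]
Let $t\to0$, and use $\mu^*\ge0$ and \eqref{eq:dual}. This gives
\[
E^2\le\lambda(\|\mu^*\|_1-\|\mu\|_1)\le\lambda\int1\,d(\mu^*-\mu)\le\sqrt{2\pi}\,\lambda E .
\]
Hence $\|\mu\|_1\le\|\mu^*\|_1$ and $E\le\sqrt{2\pi}\lambda\le\ep/2$. By \eqref{eq:s}, $s(\mu)\le E^2/\lambda^2\le2\pi$. We also have
\[
N_\ep(\mu,f^*)\le N_{\ep/2}(\mu),\qquad\cK_{\ep/2}(\mu)\le9\cK_{3\ep/2}(\mu),\qquad W_{3\ep/2}(f)\le W_\ep(f^*).
\]
Apply Theorem~\ref{thm:upper} at accuracy $\ep/2$ and Theorem~\ref{thm:lower} at accuracy $3\ep/2$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $X_+$ and $X_-$ be the sets of positive and negative atoms of $\nu$, and let $X=X_+\cup X_-$. Put
\[
\tau=\frac{\ep}{2\ep+\|\nu\|_1}\le\frac12,\qquad\ell=\log\frac m{\tau^2},\qquad k_0=\lceil\ell/\Delta^2\rceil,\qquad K=\lceil2k_0\tau^{-4/3}\rceil .
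\]

\noindent\emph{Step 1: a certificate.} We construct $\psi\in\cH$ with $|\psi|\le1$ such that
\begin{equation}\label{eq:cert}
\|\psi\|_\cH^2\le\Gamma,\qquad\pm\psi\ge1-2\tau\ \text{ on }X_\pm,\qquad\dist(\theta,X)^{3/2}\le C(1-|\psi(\theta)|)+\tau .
\end{equation}
Define
\[
G_k^\pm=\sum_{z\in X_\pm}z^{\otimes k}(z^{\otimes k})^\top,\qquad
\Phi_k^\pm(\theta)=\big\langle\theta^{\otimes k},G_k^\pm(G_k^\pm+\tau I)^{-1}\theta^{\otimes k}\big\rangle .
\]
The matrix in this quadratic form has rank at most $m$ and eigenvalues in $[0,1]$. So $0\le\Phi_k^\pm\le1$. For $z\in X_\pm$, the inequality $G_k^\pm\succeq z^{\otimes k}(z^{\otimes k})^\top$ gives
\[
1-\Phi_k^\pm(z)=\tau\big\langle z^{\otimes k},(G_k^\pm+\tau I)^{-1}z^{\otimes k}\big\rangle\le\tau .
\]
For every $\theta$ we have $\Phi_k^\pm(\theta)\le\tau^{-1}\sum_{z\in X_\pm}(\theta\cdot z)^{2k}\le(m/\tau)\exp(-k\dist(\theta,X_\pm)^2)$. In particular,
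\begin{equation}\label{eq:decay}
\Phi_k^\pm(\theta)\le\tau\qquad\text{whenever }k\dist(\theta,X_\pm)^2\ge\ell .
\end{equation}

Let $\pi_k$, for $k_0\le k\le2K$, be probabilities proportional to $k^{-7/4}$. Then $\pi_k$ is within constant factors of $k_0^{3/4}k^{-7/4}$. Set $\psi=\sum_k\pi_k(\Phi_k^+-\Phi_k^-)$, so that $|\psi|\le1$. By \eqref{eq:tensor},
\[
\|\psi\|_\cH^2\le4m\sum_k\pi_k^2/b_k\le Cmk_0^{3/2}\log(2/\tau)\le\Gamma .
\]
The second property in \eqref{eq:cert} follows from \eqref{eq:decay}, because $k_0\Delta^2\ge\ell$.

For the third, put $D=\dist(\theta,X)$ and assume $D^{3/2}>\tau$. Then $k_1=\lceil k_0/D^2\rceil$ satisfies $k_0\le k_1\le2k_0/D^2\le K$. For $k\ge k_1$ we have $kD^2\ge\ell$, so \eqref{eq:decay} gives $|\Phi_k^+-\Phi_k^-|\le1/2$ at $\theta$. Hence
\[
1-|\psi(\theta)|\ge\frac12\sum_{k=k_1}^{2k_1}\pi_k\ge c(k_0/k_1)^{3/4}\ge cD^{3/2}.
\]

\noindent\emph{Step 2: the learned measure clusters around $X$.} Let $E=\|f-f^*\|$ and $I=\int(1-|\psi|)\,d|\mu|$. Since $\tau\|\nu\|_1\le\ep$ and $\Gamma\ge1$, \eqref{eq:cert} and \eqref{eq:dual} give
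\[
\|\nu\|_1\le\int\psi\,d\nu+2\ep\le\int\psi\,d\mu+\sqrt\Gamma(E+\ep)+2\ep\le\|\mu\|_1-I+\sqrt\Gamma(E+3\ep).
\]
Insert this in $Q(f)\le Q(\tilde f)$ and use $\lambda\sqrt\Gamma=\eta\ep$. We get $\frac12E^2+\lambda I\le\frac12\ep^2+\eta\ep(E+3\ep)$, and therefore
\[
\tfrac12(E-\eta\ep)^2+\lambda I\le\tfrac12(1+3\eta)^2\ep^2 .
\]
Thus $E\le(1+4\eta)\ep$ and $I\le8\ep\sqrt\Gamma/\eta$. The inequality $Q(f)\le Q(\tilde f)$ also gives $\|\mu\|_1\le\|\nu\|_1+\ep^2/(2\lambda)$. By \eqref{eq:cert},
\[
q(X)\le CI+\tau\|\mu\|_1\le C\ep\sqrt\Gamma/\eta .
\]
Take $Z=X$, or any one point if $X$ is empty. Then $\cK_{\eta\ep}(\mu)\le m+C\Gamma/\eta^4$. Since $N_{(1+5\eta)\ep}(\mu,f^*)\le N_{\eta\ep}(\mu)$, Theorem~\ref{thm:upper} completes the proof.
\end{proof}

\section{Proofs in Sections~\ref{sec:disc} and~\ref{sec:deep}}

\subsection{Proof of Lemma~\ref{lem:stat}: Signs at a Stationary Point}
\begin{proof}
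For a continuous NN, the derivative of $Q$ along $(1+t\omega)\mu$ is $\lambda\int\omega\,(d|\mu|-g\,d\mu)$. It vanishes for every $\omega$, which is the claim.

For a discrete NN, stationarity gives
\[
\E[\phi'x]=0,\qquad\E[\phi'\sigma(w_j\cdot x)]=-\lambda_1u_j,\qquad u_j\cdot\E[\phi'\sigma(w_j\cdot x)]=-\lambda_2|w_j|^2 .
\]
The last two equations imply $\lambda_1|u_j|^2=\lambda_2|w_j|^2$. The first lets us replace $\sigma(\theta_j\cdot x)$ by $h_{\theta_j}(x)$. So for each nonzero neuron,
\[
g(\theta_j)=\frac{\lambda_1u_j}{\lambda|w_j|}=\frac{u_j}{|u_j|}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gate}: Replacing a Neuron}
\begin{proof}
Let $a\in[0,\pi/2]$ be the angle between $\theta$ and $z$. The difference has absolute value $|\theta\cdot x|$ on the two wedges where $\theta\cdot x$ and $z\cdot x$ have opposite signs, and it vanishes almost everywhere else. In polar coordinates on the plane of $\theta$ and $z$, its squared norm is
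\[
\frac2\pi\int_0^a\sin^2t\,dt\le\frac{2a}\pi\sin^2a\le\sin^3a=\dist(\theta,z)^3 .
\]
The second claim follows because $\cT_X$ contains the linear functions. For $X=\emptyset$, use $\|h_\theta\|=1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}: First Layer of a Deep NN}\label{app:deep}
\begin{proof}
The proof of Lemma~\ref{lem:stat} applies to vectors $u_j$. It gives $g=(g_1,\dots,g_p)$ with $\sum_i\|g_i\|_\cH^2\le s$ and $g(\theta_j)=u_j/|u_j|$. So $\bar u=g$ on the support of $\mu$, and $d\mu=g\,d|\mu|$. In particular $s\ge4$. In the proof of Theorem~\ref{thm:lower}, replace \eqref{eq:key} by
\[
\int H\,d|\mu|=\sum_i\int g_iH\,d(\mu_i-\nu_i)\le C\sqrt s\,\|H\|_\cH\,\|f_\mu-f_\nu\| .
\]
The rest of that proof is unchanged, and it gives $\cK_\ep(\mu)\le CsL^{5/2}W_\ep(f)$.

It remains to replace Lemma~\ref{lem:gate}. Let $\theta,z$ lie in the support, with $\theta\cdot z\ge0$ and $D=\dist(\theta,z)$, so that $|\theta-z|\le\sqrt2D$. Put $R(x)=\sigma(\theta\cdot x)-\sigma(z\cdot x)$. Then
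\[
g(\theta)\sigma(\theta\cdot x)=g(\theta)\sigma(z\cdot x)+g(z)R(x)+(g(\theta)-g(z))R(x).
\]
If $z\in X$, the first term lies in the space \eqref{eq:vec}. The second is within $D^{3/2}$ of that space, by Lemma~\ref{lem:gate}. For the third, $\|R\|\le\sqrt2D$ and
\[
|g(\theta)-g(z)|\le\min\big(2,\sqrt s\,\|h_\theta-h_z\|\big)\le\min(2,\sqrt s\,D)\le\sqrt2\,s^{1/4}D^{1/2}.
\]
So $g(\theta)h_\theta$ is within $(1+2s^{1/4})\dist(\theta,X)^{3/2}$ of the space \eqref{eq:vec}. Step 2 of Appendix~\ref{app:upper} now applies with $B$ multiplied by $1+2s^{1/4}$, and Step 1 is unchanged. This gives $\E N_\ep(\mu)\le C\sqrt s\,\cK_\ep(\mu)$.
\end{proof}

\section{Background}\label{app:back}

\subsection{Maurey's Bound}
Let $F=\int F_\theta\,d|\mu|(\theta)$ in a Hilbert space, with $\|F_\theta\|\le B$ for all $\theta$. Then some linear combination of $k$ of the $F_\theta$ is within $B\|\mu\|_1/\sqrt k$ of $F$ \citep{pisier1981}.

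\subsection{The ReLU Kernel}
For unit vectors with $t=\theta\cdot z$, the even part of the arc-cosine kernel of \citet{cho2009} is
\begin{equation}\label{eq:arccos}
\E[h_\theta h_z]=\frac1{2\pi}\Big(\sqrt{1-t^2}+t\arcsin t\Big).
\end{equation}

\subsection{Uniform Convergence}
These facts are used only in Theorem~\ref{thm:main}(b). If $n\ge C(d+\log(1/\kappa))$, the sample covariance of $n$ standard Gaussian vectors has operator norm at most $2$ with probability at least $1-\kappa$. For a class of sets of VC dimension $D\ge1$, empirical and true probabilities differ uniformly by at most $C\sqrt{(D+\log(1/\kappa))/n}$ with probability at least $1-\kappa$ \citep{vershynin2018}. The sets $\{f>a\}$, where $f$ is a two-level ReLU NN of width $k$ on $\RR^d$ and $a\in\RR$, have VC dimension $O(kd\log(kd))$ \citep{bartlett2019}.

\end{document}
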